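\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\TS}{\widehat{T}_S}
\newcommand{\TI}{\widehat{T}_I}
\newcommand{\hSigma}{\widehat{\Sigma}}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Error Bounds for\\ Gaussian Moment Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

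\begin{abstract}
This paper gives a short proof of the dimension-free error bounds of Al-Ghattas, Chen, and Sanz-Alonso for the sample moment estimator and Isserlis's estimator of a Gaussian moment tensor. The proof uses no chaining. We decouple the factors of the tensor, replace each factor by a Euclidean ball using the Sudakov--Fernique inequality, and expand a product. A single argument covers operator and entrywise maximum norms, for symmetric and asymmetric tensors alike.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a short, self-contained proof of the main theorem of Al-Ghattas, Chen, and Sanz-Alonso \cite[Theorem 3.1]{ACS} and of its asymmetric version \cite[Theorem 3.6]{ACS}. These results show that, for Gaussian moment tensors of even order $p>2$, the plug-in estimator built from Isserlis's formula needs far fewer samples than the sample moment estimator. The only non-elementary inputs of our proof are two textbook facts: the Sudakov--Fernique inequality and the equivalence of moments of a norm of a Gaussian vector.

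The difficulty lies in the upper bound for the sample moment tensor. In \cite{ACS} it is deduced from the empirical process bounds of \cite{ACSsharp,CSasym}, which extend Mendelson's generic chaining analysis of product processes \cite{Mendelson}, together with Talagrand's majorizing measure theorem. The simplest earlier proof that we know of is due to Abdalla and Vershynin \cite{AV}, who treat symmetric tensors by combining a matrix deviation inequality for $\ell_p$ norms with a further chaining argument. For asymmetric tensors, \cite{CSasym} runs a coordinated chaining over several function classes. More recent work concerns cross-covariance matrices \cite{CScross} and the Frobenius norm \cite{CSfrob}. In contrast to the proofs in \cite{ACSsharp,AV,CSasym}, ours needs no chaining, majorizing measures, or matrix deviation inequality. It reduces the upper bound to expanding
\[
\sum_{i=1}^N\prod_{k}(g_{k,i}+b_{k,i}),
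\]
where the $g_k$ are independent standard Gaussian vectors in $\R^N$ and the $b_k$ range over Euclidean balls. The terms with at most one factor $b_k$ give the $N^{-1/2}$ part of the rate. The remaining terms give the $N^{-1}$ part, including the logarithms found in \cite{CSasym}.

The closest argument to ours is van Handel's proof \cite[Section 5]{vH} of the Koltchinskii--Lounici theorem \cite{KL}, which settles the case $p=2$ by decoupling and Gaussian comparison; see also \cite{Han} for a proof of that case by the Gaussian min--max theorem. Both of our ingredients have classical origins. The decoupling step is a form of the Wick expansion, combined with the device of conditioning on a sum of independent copies \cite{Kwapien,AG}. The comparison is that of Chevet and Gordon \cite{Chevet,Gordon}, applied to a convex function through its affine minorants as in \cite{TOH}. Our contribution is to state it as a comparison between two random \emph{sets}, so that it can be applied to one factor after another before anything is estimated. The two remaining steps follow known arguments and are proved in full: the passage to Isserlis's estimator follows \cite[Proposition 3.8]{ACS}, and the lower bound condenses \cite[Theorem 4]{KL} and \cite[Proposition 3.1]{ACSsharp}.

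\section{Preliminaries}\label{sec:prelim}

Throughout, $X,X_1,\dots,X_N$ are independent $\mcN(0,\Sigma)$ vectors in $\R^d$, where $\Sigma\ne0$ may be singular. We write $|\cdot|$ for the Euclidean norm, $\inp{\cdot,\cdot}$ for the entrywise inner product of vectors or tensors, and $\|Z\|_{L_q}:=(\E|Z|^q)^{1/q}$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on their subscripts. Empty products equal one.

The operator norm and the entrywise maximum norm of a tensor $A$ of order $p$ are
\[
\|A\|:=\max_{|v_1|=\dots=|v_p|=1}|\inp{A,v_1\otimes\cdots\otimes v_p}|,
\qquad
\|A\|_{\max}:=\max_{\ell_1,\dots,\ell_p}|A_{\ell_1,\dots,\ell_p}|,
\]
and the corresponding effective dimensions are
\[
r_2(\Sigma):=\frac{\Tr(\Sigma)}{\|\Sigma\|},
\qquad
r_{\max}(\Sigma):=\frac{(\E\|X\|_\infty)^2}{\|\Sigma\|_{\max}}.
\]
We let $(\|\cdot\|_\star,r_\star)$ stand for either $(\|\cdot\|,r_2)$ or $(\|\cdot\|_{\max},r_{\max})$.

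We will use the following two facts.
\begin{itemize}
\item[(G1)] \emph{Sudakov--Fernique inequality} \cite[Theorem 2.2.3]{AT}. Let $(\Phi_t)$ and $(\Psi_t)$ be almost surely bounded Gaussian processes on a countable set. If $\E\Phi_t=\E\Psi_t$ and $\E(\Phi_s-\Phi_t)^2\le\E(\Psi_s-\Psi_t)^2$ for all $s,t$, then $\E\sup_t\Phi_t\le\E\sup_t\Psi_t$.
\item[(G2)] \emph{Equivalence of moments} \cite[Corollary 3.2]{LT}. If $Z$ is a centered Gaussian vector in $\R^n$, $\nu$ is a seminorm on $\R^n$, and $q\ge1$, then $\|\nu(Z)\|_{L_q}\lesssim_q\E\,\nu(Z)$.
\end{itemize}

To treat both norms together, call a set $K\subset\R^d$ \emph{normalized} if it is compact, $K=-K$, and $\max_{v\in K}\inp{\Sigma v,v}=1$. For such a set, let
\[
\|x\|_K:=\max_{v\in K}\inp{x,v},\qquad w(K):=\E\|X\|_K\ge\sqrt{2/\pi}.
\]
For a tuple $\mcK=(K_1,\dots,K_p)$ of normalized sets, define the seminorm
\[
\|A\|_{\mcK}:=\max_{v_1\in K_1,\dots,v_p\in K_p}|\inp{A,v_1\otimes\cdots\otimes v_p}|.
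\]
The sets that correspond to the operator norm and to the entrywise maximum norm are
\begin{equation}\label{eq:K}
K_\star(\Sigma):=\|\Sigma\|^{-1/2}\{v:|v|=1\}
\quad\text{and}\quad
K_\star(\Sigma):=\|\Sigma\|_{\max}^{-1/2}\{\pm e_1,\dots,\pm e_d\},
\end{equation}
respectively. Both are normalized, the second because $\|\Sigma\|_{\max}$ is attained on the diagonal. Both satisfy
\begin{equation}\label{eq:width}
w(K_\star(\Sigma))^2\asymp r_\star(\Sigma),
\end{equation}
the first by (G2) and $\E|X|^2=\Tr(\Sigma)$, and the second by definition.

\section{Main results}\label{sec:main}

Subsection~\ref{ssec:sym} states the main theorem of \cite{ACS} and derives it from two propositions, which are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Subsection~\ref{ssec:asym} obtains the asymmetric version from a different choice of normalized sets.

\subsection{Symmetric case}\label{ssec:sym}

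The moment tensor of order $p$ and its sample moment estimator are
\[
T:=\E X^{\otimes p},\qquad \TS:=\frac1N\sum_{i=1}^NX_i^{\otimes p}.
\]
For even $p$, let $\Pi_p^2$ be the set of the $(p-1)!!$ pairings of $\{1,\dots,p\}$, and let $\hSigma:=\frac1N\sum_{i=1}^NX_iX_i^\top$. Isserlis's formula \cite{Isserlis} and Isserlis's estimator read
\begin{equation}\label{eq:isserlis}
T_{\ell_1,\dots,\ell_p}=\sum_{\pi\in\Pi_p^2}\prod_{(j,k)\in\pi}\Sigma_{\ell_j,\ell_k},
\qquad
(\TI)_{\ell_1,\dots,\ell_p}:=\sum_{\pi\in\Pi_p^2}\prod_{(j,k)\in\pi}\hSigma_{\ell_j,\ell_k}.
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{ACS}}]\label{thm:sym}
For every even $p\ge2$ and every $N\ge1$, the two estimators satisfy the following.

\smallskip\noindent (i) In operator norm,
\begin{align*}
\E\|\TS-T\|&\asymp_p\|\Sigma\|^{p/2}\bigg(\sqrt{\frac{r_2(\Sigma)}{N}}+\frac{r_2(\Sigma)^{p/2}}{N}\bigg),\\
\E\|\TI-T\|&\lesssim_p\|\Sigma\|^{p/2}\bigg(\sqrt{\frac{r_2(\Sigma)}{N}}+\Big(\frac{r_2(\Sigma)}{N}\Big)^{p/2}\bigg).
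\end{align*}
(ii) In entrywise maximum norm,
\begin{align*}
\E\|\TS-T\|_{\max}&\asymp_p\|\Sigma\|_{\max}^{p/2}\bigg(\sqrt{\frac{r_{\max}(\Sigma)}{N}}+\frac{r_{\max}(\Sigma)^{p/2}}{N}\bigg),\\
\E\|\TI-T\|_{\max}&\lesssim_p\|\Sigma\|_{\max}^{p/2}\bigg(\sqrt{\frac{r_{\max}(\Sigma)}{N}}+\Big(\frac{r_{\max}(\Sigma)}{N}\Big)^{p/2}\bigg).
\end{align*}
\end{theorem}

\begin{proof}
Take $K_1=\dots=K_p=K_\star(\Sigma)$. Then $\|A\|_\star=\|\Sigma\|_\star^{p/2}\|A\|_{\mcK}$, and $w(K_k)^2\asymp r_\star(\Sigma)$ by \eqref{eq:width}. The upper and lower bounds for $\TS$ are \eqref{eq:upper-simple} and Proposition~\ref{prop:lower} below, and the bound for $\TI$ is Corollary~\ref{cor:isserlis}.
\end{proof}

The next proposition carries the weight of the argument. We prove it in Section~\ref{sec:upper}.

\begin{proposition}\label{prop:upper}
Let $p\ge2$ be an integer, let $\mcK=(K_1,\dots,K_p)$ be normalized sets, and put $w_k:=w(K_k)$ and $w:=\max_kw_k$. For every $q\ge1$,
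\begin{equation}\label{eq:upper}
\big(\E\|\TS-T\|_{\mcK}^q\big)^{1/q}\lesssim_{p,q}\frac1{\sqrt N}\sum_{k=1}^pw_k+\frac1N\prod_{k=1}^p\big(w_k+\sqrt{\log N}\big).
\end{equation}
In particular, since $(\log N)^{p/2}\lesssim_p\sqrt N\lesssim w\sqrt N$,
\begin{equation}\label{eq:upper-simple}
\big(\E\|\TS-T\|_{\mcK}^q\big)^{1/q}\lesssim_{p,q}\frac{w}{\sqrt N}+\frac{w^p}{N}.
\end{equation}
\end{proposition}

\begin{corollary}\label{cor:isserlis}
In the setting of Proposition~\ref{prop:upper}, let $p$ be even and put $\delta:=w/\sqrt N$. Then $\E\|\TI-T\|_{\mcK}\lesssim_p\delta+\delta^p$.
\end{corollary}

\begin{proof}
Let $\varepsilon:=\sum_{j<k}\|\hSigma-\Sigma\|_{(K_j,K_k)}$. By \eqref{eq:upper-simple} for tensors of order two, $\|\varepsilon\|_{L_{p/2}}\lesssim_p\delta+\delta^2$. For $v_k\in K_k$, \eqref{eq:isserlis} gives
\[
\inp{\TI-T,v_1\otimes\cdots\otimes v_p}
=\sum_{\pi\in\Pi_p^2}\bigg(\prod_{(j,k)\in\pi}\inp{\hSigma v_j,v_k}-\prod_{(j,k)\in\pi}\inp{\Sigma v_j,v_k}\bigg).
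\]
Here $|\inp{\Sigma v_j,v_k}|\le1$ and $|\inp{(\hSigma-\Sigma)v_j,v_k}|\le\varepsilon$. Expanding the first product shows that each summand has absolute value at most $(1+\varepsilon)^{p/2}-1\lesssim_p\varepsilon+\varepsilon^{p/2}$. Hence
\[
\E\|\TI-T\|_{\mcK}\lesssim_p(\delta+\delta^2)+(\delta+\delta^2)^{p/2}\lesssim_p\delta+\delta^p.\qedhere
\]
\end{proof}

When the sets coincide, \eqref{eq:upper-simple} can be reversed, as we show in Section~\ref{sec:lower}.

\begin{proposition}\label{prop:lower}
Let $p\ge2$ be even, let $K$ be normalized, and put $\mcK:=(K,\dots,K)$ and $w:=w(K)$. Then
\[
\E\|\TS-T\|_{\mcK}\gtrsim_p\frac{w}{\sqrt N}+\frac{w^p}{N}.
\]
\end{proposition}

\subsection{Asymmetric case}\label{ssec:asym}

Now let $p$ be even and split $X=(X^{(1)},\dots,X^{(p)})$ into arbitrarily correlated blocks $X^{(k)}\in\R^{d_k}$ with covariances $\Sigma^{(k)}\ne0$. For a tensor $A$ of order $p$ on $\R^d$, let $A^\circ\in\R^{d_1\times\cdots\times d_p}$ be the subtensor whose $k$-th index runs over the $k$-th block. Then
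\[
T^\circ=\E\,X^{(1)}\otimes\cdots\otimes X^{(p)},\qquad
\TS^\circ=\frac1N\sum_{i=1}^NX_i^{(1)}\otimes\cdots\otimes X_i^{(p)},
\]
and $\TI^\circ$ is Isserlis's formula for $T^\circ$ evaluated at the sample cross-covariances of the blocks. These are the asymmetric moment tensor and the two estimators studied in \cite{ACS}.

\begin{theorem}[{\cite[Theorem 3.6]{ACS}}]\label{thm:asym}
For either choice of $(\|\cdot\|_\star,r_\star)$, put $r_{\star,k}:=r_\star(\Sigma^{(k)})$ and $\sigma_\star:=\prod_{k=1}^p\|\Sigma^{(k)}\|_\star^{1/2}$. Then
\begin{align*}
\E\|\TS^\circ-T^\circ\|_\star&\lesssim_p\sigma_\star\bigg(\Big(\frac{\sum_{k=1}^pr_{\star,k}}{N}\Big)^{1/2}+\frac1N\prod_{k=1}^p(r_{\star,k}+\log N)^{1/2}\bigg),\\
\E\|\TI^\circ-T^\circ\|_\star&\lesssim_p\sigma_\star\Big(\frac{\max_kr_{\star,k}}{N}\Big)^{1/2}\qquad\text{whenever }N\ge\max_kr_{\star,k}.
\end{align*}
\end{theorem}

\begin{proof}
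Let $K_k$ be the set $K_\star(\Sigma^{(k)})\subset\R^{d_k}$ from \eqref{eq:K}, placed in the $k$-th block of $\R^d$. Then $K_k$ is normalized, $w(K_k)^2\asymp r_{\star,k}$, and $\|A^\circ\|_\star=\sigma_\star\|A\|_{\mcK}$. The first bound is \eqref{eq:upper} with $q=1$. The second is Corollary~\ref{cor:isserlis}, because $\delta\lesssim1$ when $N\ge\max_kr_{\star,k}$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:sym} and~\ref{thm:asym} concern Gaussian data, and our proof uses this in both the decoupling and the comparison. It does not recover the sub-Gaussian bounds of \cite{ACSsharp,AV,CSasym}.
\end{remark}

\section{Proof of Proposition \ref{prop:upper}}\label{sec:upper}

We first show that, for the purpose of maximizing a convex function, the image of a normalized set under a Gaussian matrix may be replaced by a random Euclidean ball.

\begin{lemma}\label{lem:ball}
Let $K$ be normalized, and let $G$ be an $N\times d$ matrix with independent $\mcN(0,\Sigma)$ rows. Let $g\sim\mcN(0,I_N)$ and $h\sim\mcN(0,\Sigma)$ be independent, and put $B:=\{g+b:|b|\le\|h\|_K\}$. For every convex $F:\R^N\to[0,\infty)$,
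\[
\E\max_{x\in GK}F(x)\le\E\max_{x\in B}F(x).
\]
\end{lemma}

\begin{proof}
Taking supporting hyperplanes at the rational points, write $F(x)=\sup_{u\in U}(\inp{u,x}+c_u)$ with $U\subset\R^N$ countable. For $u\in U$ and $v$ in a countable dense subset of $K$, define
\[
\Phi_{u,v}:=\inp{u,Gv}+c_u,\qquad
\Psi_{u,v}:=\inp{u,g}+|u|\inp{h,v}+c_u.
\]
Then $\sup\Phi=\max_{GK}F$. Also $\sup\Psi=\max_BF$, because $\inp{u,g}+|u|\,\|h\|_K=\max_{x\in B}\inp{u,x}$. The two processes have the same means. With $\rho:=\inp{\Sigma v,v'}\le1$, their covariances between $(u,v)$ and $(u',v')$ are $\rho\inp{u,u'}$ and $\inp{u,u'}+\rho|u||u'|$, respectively. Therefore
\[
\E(\Psi_{u,v}-\Psi_{u',v'})^2-\E(\Phi_{u,v}-\Phi_{u',v'})^2
=(|u|-|u'|)^2+2(1-\rho)\big(|u||u'|-\inp{u,u'}\big)\ge0,
\]
and (G1) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\textit{Step 1: Decoupling.}
Let $Y_0,\dots,Y_p$ be independent $\mcN(0,\Sigma)$ vectors, and realize $X$ as $p^{-1/2}(Y_1+\dots+Y_p)$. For $1\le k\le p$, put $R_k:=Y_0+\sqrt p\,Y_k-X$. Then
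\[
\E R_kX^\top=\Sigma-\Sigma=0,\qquad
\E R_jR_k^\top=\Sigma-\Sigma-\Sigma+\Sigma=0\quad(j\ne k),
\]
so the centered, jointly Gaussian vectors $X,R_1,\dots,R_p$ are independent. Consequently,
\[
X^{\otimes p}=\E\bigg[\bigotimes_{k=1}^p(X+R_k)\,\bigg|\,X\bigg]
=\E\bigg[\bigotimes_{k=1}^p(Y_0+\sqrt p\,Y_k)\,\bigg|\,X\bigg].
\]
Expand the last product and integrate out $Y_0$, which is independent of $(X,Y_1,\dots,Y_p)$. The term $Y_0^{\otimes p}$ contributes exactly $T$. Thus, almost surely, for all $v_k\in K_k$,
\begin{equation}\label{eq:decouple}
\inp{X^{\otimes p}-T,v_1\otimes\cdots\otimes v_p}
=\sum_{\emptyset\ne J\subset\{1,\dots,p\}}a_J\,\E\bigg[\prod_{k\in J}\inp{Y_k,v_k}\,\bigg|\,X\bigg],
\end{equation}
where $a_J:=p^{|J|/2}\,\E\prod_{k\notin J}\inp{Y_0,v_k}$. Each $\inp{Y_0,v_k}$ has variance at most one, so $|a_J|\lesssim_p1$ by H\"older's inequality.

Carry out this construction independently for each $X_i$, and let $G_k$ be the $N\times d$ matrix whose $i$-th row is the $i$-th copy of $Y_k$. The matrices $G_1,\dots,G_p$ are independent. For compact sets $A_k\subset\R^N$, write
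\[
M_J\big((A_k)\big):=\max_{x_k\in A_k,\ k\in J}\bigg|\sum_{i=1}^N\prod_{k\in J}x_{k,i}\bigg|.
\]
Summing \eqref{eq:decouple} over the sample and maximizing over the $v_k$ gives
\[
N\|\TS-T\|_{\mcK}\lesssim_p\sum_{J\ne\emptyset}\E\big[M_J\big((G_kK_k)\big)\,\big|\,X_1,\dots,X_N\big].
\]
Since conditional expectation is a contraction on $L_q$,
\begin{equation}\label{eq:step1}
N\big(\E\|\TS-T\|_{\mcK}^q\big)^{1/q}\lesssim_p\sum_{J\ne\emptyset}\big\|M_J\big((G_kK_k)\big)\big\|_{L_q}.
\end{equation}

\smallskip\noindent\textit{Step 2: Replacing each factor by a ball.}
Take $g_k\sim\mcN(0,I_N)$ and $h_k\sim\mcN(0,\Sigma)$, independent of each other and of everything above, and put
\[
W_k:=\|h_k\|_{K_k},\qquad B_k:=\{g_k+b:|b|\le W_k\}.
\]
Fix $J\ne\emptyset$ and $j\in J$. If all sets other than $A_j$ are held fixed, then $M_J((A_k))^q=\max_{x\in A_j}F(x)$, where $F$ is the $q$-th power of a seminorm and hence convex. By independence, we may condition on the other sets and use Lemma~\ref{lem:ball} to replace $G_jK_j$ by $B_j$. Doing so for each $j\in J$ in turn yields
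\begin{equation}\label{eq:step2}
\big\|M_J\big((G_kK_k)\big)\big\|_{L_q}\le\big\|M_J\big((B_k)\big)\big\|_{L_q}.
\end{equation}

\smallskip\noindent\textit{Step 3: Expanding the product.}
Let $|b_k|\le W_k$ for $k\in J$, and write
\[
\sum_{i=1}^N\prod_{k\in J}(g_{k,i}+b_{k,i})
=\sum_{J'\subset J}\ \sum_{i=1}^N\ \prod_{k\in J'}b_{k,i}\prod_{k\in J\setminus J'}g_{k,i}.
\]
By the Cauchy--Schwarz inequality, the term with $J'=\{j\}$ has absolute value at most $W_jV_j$, where $V_j:=\big(\sum_i\prod_{k\in J\setminus\{j\}}g_{k,i}^2\big)^{1/2}$. If $|J'|\ge2$, apply Cauchy--Schwarz to two of the $b_k$ and bound every other factor by its maximum norm. Since $\|b_k\|_\infty\le W_k$, the term has absolute value at most $\prod_{k\in J'}W_k\prod_{k\in J\setminus J'}\|g_k\|_\infty$. Summing over $J'$,
\begin{equation}\label{eq:step3}
M_J\big((B_k)\big)\le\bigg|\sum_{i=1}^N\prod_{k\in J}g_{k,i}\bigg|+\sum_{j\in J}W_jV_j+\prod_{k\in J}\big(W_k+\|g_k\|_\infty\big).
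\end{equation}

It remains to take $L_q$ norms. The triangle inequality gives $\|V_j\|_{L_q}^2\le\|V_j^2\|_{L_q}\lesssim_{p,q}N$. For any $j\in J$, the first sum in \eqref{eq:step3} is $\mcN(0,V_j^2)$ given $(g_k)_{k\ne j}$, so its $L_q$ norm is also $\lesssim_{p,q}\sqrt N$. By (G2) and the elementary bound $\E\|g_k\|_\infty\le\sqrt{2\log(2N)}$, the variables $W_k$ and $\|g_k\|_\infty$ have $L_q$ norms $\lesssim_qw_k$ and $\lesssim_q\sqrt{\log(2N)}$, respectively. The products in \eqref{eq:step3} have independent factors, and so
\[
\big\|M_J\big((B_k)\big)\big\|_{L_q}\lesssim_{p,q}\sqrt N+\sqrt N\sum_{j\in J}w_j+\prod_{k\in J}\big(w_k+\sqrt{\log(2N)}\big).
\]
Because every $w_k\ge\sqrt{2/\pi}$, the right-hand side is $\lesssim_p\sqrt N\sum_{k=1}^pw_k+\prod_{k=1}^p(w_k+\sqrt{\log N})$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves \eqref{eq:upper}.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}

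\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\Delta:=\sum_{i=1}^N(X_i^{\otimes p}-T)$ and $D:=\E\|\Delta\|_{\mcK}$. Choose $u\in K$ with $\inp{\Sigma u,u}=1$, so that the $\xi_i:=\inp{X_i,u}$ are standard Gaussian, and let $\mu:=\E\xi_1^p$. We bound $D$ from below in three ways.

First, $Z:=\inp{\Delta,u^{\otimes p}}=\sum_i(\xi_i^p-\mu)$ satisfies $\E Z^2\asymp_pN$ and $\E Z^4\lesssim_pN^2$. By H\"older's inequality,
\begin{equation}\label{eq:low1}
D\ge\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\gtrsim_p\sqrt N.
\end{equation}

Second, the centered Gaussian vector $X_i':=X_i-\xi_i\Sigma u$ is independent of $\xi_i$, and $\E\|X_i'\|_K\ge w-1$ because $\|\Sigma u\|_K\le1$. For $v\in K$, the variables $\xi_i^{p-1}\inp{X_i',v}$ have mean zero, so
\[
\sum_{i=1}^N\xi_i^{p-1}\inp{X_i',v}
=\big\langle\Delta,\,u^{\otimes(p-1)}\otimes(v-\inp{\Sigma u,v}u)\big\rangle\le2\|\Delta\|_{\mcK}.
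\]
Given the $\xi_i$, the vector $\sum_i\xi_i^{p-1}X_i'$ has the law of $(\sum_i\xi_i^{2p-2})^{1/2}X_1'$. Maximizing over $v$ and using $(\sum_i\xi_i^{2p-2})^{1/2}\ge N^{-1/2}\sum_i|\xi_i|^{p-1}$, we obtain
\begin{equation}\label{eq:low2}
2D\ge\sqrt N\,(w-1)\,\E|\xi_1|^{p-1}.
\end{equation}

Third, $\|X_1^{\otimes p}\|_{\mcK}=\|X_1\|_K^p$, and $\|T\|_{\mcK}\le\mu$ by H\"older's inequality. Averaging over $X_2,\dots,X_N$ and applying Jensen's inequality gives
\begin{equation}\label{eq:low3}
D\ge\E\|X_1^{\otimes p}-T\|_{\mcK}\ge\E\|X_1\|_K^p-\mu\ge w^p-\mu.
\end{equation}

By \eqref{eq:low2} and \eqref{eq:low3}, $\sqrt N\,w+w^p\lesssim_pD+\sqrt N$, and the right-hand side is $\lesssim_pD$ by \eqref{eq:low1}. Dividing by $N$ proves the proposition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV}
P.~Abdalla and R.~Vershynin.
On the dimension-free concentration of simple tensors via matrix deviation.
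\emph{Journal of Theoretical Probability}, 39, 2026. arXiv:2506.09333.

\bibitem{AT}
R.~J. Adler and J.~E. Taylor.
\emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{ACS}
O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso.
On the estimation of Gaussian moment tensors.
arXiv preprint, July 2025.

\bibitem{ACSsharp}
O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso.
Sharp concentration of simple random tensors.
\emph{Information and Inference}, 14, 2025. arXiv:2502.16916.

\bibitem{AG}
M.~A. Arcones and E.~Gin\'e.
On decoupling, series expansions, and tail behavior of chaos processes.
\emph{Journal of Theoretical Probability}, 6:101--122, 1993.

\bibitem{CScross}
J.~Chen and D.~Sanz-Alonso.
Concentration inequalities for sample cross-covariances.
arXiv:2605.16733, 2026.

\bibitem{CSasym}
J.~Chen and D.~Sanz-Alonso.
Sharp concentration of simple random tensors II: Asymmetry.
\emph{Information and Inference}, 15, 2026. arXiv:2505.24144.

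\bibitem{CSfrob}
J.~Chen and D.~Sanz-Alonso.
Sharp Frobenius-norm concentration for sample moment tensors.
arXiv:2608.11084, 2026.

\bibitem{Chevet}
S.~Chevet.
S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. Application aux produits d'espaces de Wiener abstraits.
In \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach (1977--1978)}, Exp.~19. \'Ecole Polytechnique, 1978.

\bibitem{Gordon}
Y.~Gordon.
Some inequalities for Gaussian processes and applications.
\emph{Israel Journal of Mathematics}, 50:265--289, 1985.

\bibitem{Han}
Q.~Han.
Exact bounds for some quadratic empirical processes with applications.
arXiv preprint, 2022.

\bibitem{Isserlis}
L.~Isserlis.
On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables.
\emph{Biometrika}, 12:134--139, 1918.

\bibitem{KL}
V.~Koltchinskii and K.~Lounici.
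Concentration inequalities and moment bounds for sample covariance operators.
\emph{Bernoulli}, 23:110--133, 2017.

\bibitem{Kwapien}
S.~Kwapie\'n.
Decoupling inequalities for polynomial chaos.
\emph{Annals of Probability}, 15:1062--1071, 1987.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Mendelson}
S.~Mendelson.
Upper bounds on product and multiplier empirical processes.
\emph{Stochastic Processes and their Applications}, 126:3652--3680, 2016.

\bibitem{TOH}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi.
Regularized linear regression: A precise analysis of the estimation error.
In \emph{Proceedings of the 28th Conference on Learning Theory}, 2015.

\bibitem{vH}
R.~van Handel.
Structured random matrices.
In \emph{Convexity and Concentration}, pages 107--156. Springer, 2017.

\end{thebibliography}

\end{document}
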